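# Sharp Finite-Tolerance Memory in Coarse Finite-Volume Prediction of One-Dimensional Conservation Laws with Convex or Linear Flux

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact long-time prediction of coarse averages of upwind advection requires almost the whole fine-grid state. We determine, up to constant factors, what is required when an error $\varepsilon$ is allowed, for linear fluxes and for uniformly convex fluxes with shocks. The setting is a periodic scalar law with bounded data and a three-point monotone flux-split scheme with nondegenerate numerical viscosity. The splitting must respect the linearity or convexity of the flux, and some state must travel to the right. Examples are upwinding without sonic points and modified Lax–Friedrichs, under strict Courant conditions.

Consider $P$ parent cells with $r$ children each and a horizon of $L\le\infty$ steps. Suppose that $q=\min\{L,r-1\}$ exceeds a constant and that $r\varepsilon/q$ is below a constant. The optimal number of additional continuous coordinates is of order
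$$P\min\bigl\{q,\sqrt{q\log(1+\Theta)}\bigr\},$$
where $\Theta=1/(r\varepsilon)$ for convex flux and $\Theta=q/(r\varepsilon)^2$ for linear flux. The optimal number of bits is larger by a factor of order $\log(2+\Theta)$. Parent-local encoders attain both orders.

For convex flux, zero-mean data and large $N$, we also determine the $L^1$ metric entropy of the numerical solution set on $N$ cells at a fixed positive time, for every small $\varepsilon$. It follows the known $1/\varepsilon$ law down to $\varepsilon=N^{-1/2}$. Below that scale, and down to $\varepsilon=e^{-N}$, it is of order $\sqrt N\log^{3/2}(2/(N\varepsilon^2))$.

## 1. Introduction

A finite-volume calculation on a fine grid determines the averages of its solution over any coarser grid. Coarse, multiscale and learned models try to reproduce those averages from less information than the fine state. How much less is possible?

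Polemitis, Christakis and Drikakis [1] answered this question for exact prediction of linear upwind advection. With $P$ parents of $r$ children each, a horizon of $L$ steps requires $(P-1)\min\{L,r-1\}$ real coordinates besides the current parent averages. For long horizons this is nearly the entire fine state. They also showed that this information can be badly conditioned and is eventually dissipated. They proposed studying its dimension, conditioning and survival for other schemes and for nonlinear equations.

A small example shows why a tolerance changes the count. Move a unit of mass between two adjacent fine cells that lie $j$ cells upstream of a parent interface. For linear upwinding with Courant number in $(0,1)$, the mass that has crossed the interface changes by a binomial probability, whose maximum over time is of order $j^{-1/2}$. An exact model must record this change. An approximate model may combine it with many neighboring changes, since their effects are almost the same.

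It is less clear that such a saving survives a nonlinear flux. Convexity creates shocks that stay a few cells wide, at positions that depend on the data, so the solution does not become smooth on the diffusive scale. We show that the *difference* of two solutions is nevertheless smoothed at the diffusive rate, in an integrated sense. This leads to one formula that accounts for dimension, precision and dissipation together.

### 1.1 Contributions

All results concern the one-dimensional periodic schemes of Section 2. These are monotone, have nondegenerate numerical viscosity, and have a linear or uniformly convex flux.

1. We prove a smoothing estimate (Theorem 1). Take two solutions of equal mean on $\ell$ cells. For $\tau\le n$, their $\ell^1$ distance at step $n+\tau$ is at most $C\ell\tau^{-1/2}$ times the uniform distance between their primitives at step $n$. The data need not be smooth or close.

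2. We determine the order of the memory needed for coarse prediction to tolerance $\varepsilon$, in continuous coordinates and in bits, for centralized and parent-local encoders (Theorem 2). This holds when some state travels to the right, $q=\min\{L,r-1\}$ is large enough, and $r\varepsilon\le cq$. For all-time prediction at fixed small $\varepsilon$ and large $r$, a parent needs about $\varepsilon^{-1}$ coordinates for linear flux and only about $\varepsilon^{-1/2}$ for convex flux.

3. For convex flux, we determine the order of the number of coordinates, and of bits, needed to describe the entire fine-grid solution in $L^1$ (Theorem 3). This holds for zero-mean data, a fixed positive time, large grids and all sufficiently small tolerances.

### 1.2 Relation to metric entropy, attractors, and nonlinear approximation

The encoder formulation comes from [1]. Its companion [2] treats exact one-step closure for multistage methods and entropy balances. Neither paper counts memory at a prescribed prediction error.

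Lax [3] proposed measuring the resolution of a scheme by the $\varepsilon$-entropy of its solution set. For exact solutions with uniformly convex flux, the $L^1$ entropy is of order $1/\varepsilon$, by De Lellis and Golse [4] and Ancona, Glass and Nguyen [5]. The closest result to Theorem 3 is due to Ancona, Basti and Camilli [6]. They treat monotone schemes on the line that satisfy a one-sided Lipschitz condition. They prove an upper bound $C/\varepsilon$, and a matching lower bound when $\varepsilon$ exceeds a discretization error that is $O(\Delta x^{1/2})$. For our narrower class of schemes, in the periodic setting, Theorem 3 gives the true order below that scale.

For the viscous Burgers equation, Tran and Dritschel [7] bound the number of Fourier or Lyapunov degrees of freedom by a multiple of the Reynolds number. Our count uses nonlinear coordinates. Its basic scale is the square root of the numerical Reynolds number.

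Several ingredients are known:

- the discrete Oleinik inequality [8], and comparison of solutions through their primitives [9];
- the $t^{-1/2}$ density of coalescing simple random walks [10], which is the model for Theorem 1;
- repeated covering by means of a smoothing estimate, from the theory of exponential attractors [11];
- Lasry–Lions regularization [12] and the counting of smooth functions in [13];
- passage from covering numbers to dimension through a randomly shifted grid, as in [14];
- the use of the Borsuk–Ulam theorem for continuous encoders [15].

**Organization.** Section 2 defines the schemes and the memory. Section 3 proves the smoothing estimate, and Section 4 uses it to compress an evolved state. Section 5 constructs perturbations that cannot be discarded. Sections 6 and 7 prove the two sharp laws. Sections 8 and 9 discuss them and conclude.

## 2. Periodic monotone hierarchy

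We discretize $u_t+f(u)_x=0$ with states in $[-1,1]$. Any compact range of states can be brought to this one by an affine change. Fine cells have unit width, and $\lambda$ is the mesh ratio. The scheme is
$$u_i^{n+1}=u_i^n-\bigl(\Phi^n_{i+1/2}-\Phi^n_{i-1/2}\bigr),\qquad \Phi^n_{i+1/2}=g_+(u_i^n)-g_-(u_{i+1}^n),\tag{1}$$
where $g_\pm\in C^2([-1,1])$, $g_+-g_-=\lambda f$, and we normalize $f(0)=g_\pm(0)=0$. Throughout, we assume that for some $\alpha\in(0,1)$
$$g_+'\ge\alpha,\qquad\text{either } g_-\equiv0\text{ or }g_-'\ge\alpha,\qquad \max g_+'+\max g_-'\le1-\alpha.\tag{2}$$
The scheme is then monotone and preserves $[-1,1]$. We also assume one of the following:

- **(C)** $g_+''\ge\alpha$ and $g_-''\le0$;
- **(L)** $g_+$ and $g_-$ are linear.

Suppose that $f''>0$ on $[-1,1]$, or that $f$ is linear. Upwinding, with $g_+=\lambda f$ and $g_-=0$, qualifies if $0<\lambda f'<1$. This includes the scheme of [1] for $0<\lambda<1$. Modified Lax–Friedrichs, with $g_\pm=(\vartheta u\pm\lambda f)/2$, qualifies if $\lambda\max|f'|<\vartheta\le\frac12$. It allows sonic points.

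The positive constants $c,C$ depend only on the scheme and on parameters described as fixed. We write $X\asymp Y$ when $cY\le X\le CY$. The norm $\|\cdot\|$ is the maximum norm, and periodic states are regarded as sequences on $\mathbb Z$.

**Memory.** Take $N=Pr$ periodic cells, with $P\ge2$. Parent $K$ contains the cells $Kr+1,\dots,(K+1)r$, and $Ru$ is the vector of parent averages. An encoder $M$ on $[-1,1]^N$ is *$\varepsilon$-sufficient for horizon $L$* if there are decoders $G_n$ such that
$$\|Ru^n-G_n(Ru^0,M(u^0))\|\le\varepsilon$$
for every initial state and every integer $0\le n\le L$. The value $L=\infty$ is allowed. As in [1], the decoders are arbitrary maps.

Let $d^{\rm cen}$ be the least $d$ for which a continuous sufficient encoder into $\mathbb R^d$ exists. Let $H^{\rm cen}$ be the least base-two logarithm of the number of values of a finite-valued sufficient encoder. Define $d^{\rm loc}$ and $H^{\rm loc}$ in the same way, with $M=(M_0,\dots,M_{P-1})$ and $M_K$ depending only on the children of parent $K$. All four numbers are totals over the domain.

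The results are expressed through a time $T\ge1$ and a mass tolerance $\eta>0$. Put
$$\Theta(T,\eta)=\begin{cases}1/\eta&\text{in case (C)},\\ T/\eta^2&\text{in case (L)},\end{cases}$$
$$D(T,\eta)=\min\bigl\{T,\sqrt{T\log(1+\Theta)}\bigr\},\qquad \mathcal E(T,\eta)=D(T,\eta)\log(2+\Theta).$$
Multiplying $T$ or $\eta$ by a constant changes $D$ and $\mathcal E$ by at most constant factors. In proofs we also write
$$s=\begin{cases}1&\text{in case (C)},\\ \sqrt T&\text{in case (L)},\end{cases}\qquad x=\eta/s.$$
Thus $\Theta=x^{-1}$ in case (C) and $\Theta=x^{-2}$ in case (L).

**Primitives.** Define $V$ by
$$V_0^0=0,\qquad V_i^0-V_{i-1}^0=u_i^0,\qquad V_i^{n+1}=V_i^n-\Phi^n_{i+1/2}.$$
Then $V_i^n-V_{i-1}^n=u_i^n$ for every $n$, and
$$(Ru^n)_K=\frac1r\bigl(V^n_{(K+1)r}-V^n_{Kr}\bigr).\tag{3}$$
For two solutions, write $w=\tilde V-V$ and $z_i=w_i-w_{i-1}=\tilde u_i-u_i$. Then
$$w_i^{n+1}=a_i^+w_{i-1}^n+(1-a_i^+-a_i^-)w_i^n+a_i^-w_{i+1}^n,\tag{4}$$
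with the time-dependent coefficients
$$a_i^+=\int_0^1g_+'(u_i^n+\theta z_i^n)\,d\theta,\qquad a_i^-=\int_0^1g_-'(u_{i+1}^n+\theta z_{i+1}^n)\,d\theta.$$
By (2), this is a convex combination. Hence the update of primitives is nonexpansive in the maximum norm. Setting $z=0$ in the coefficients gives the *tangent recurrence along $u$*.

## 3. Dissipative smoothing of differences

We begin with the classical one-sided estimate.

**Lemma 1 (Discrete Oleinik inequality).** *In case (C), every periodic solution satisfies $u_{i+1}^n-u_i^n\le4/(\alpha n)$ for $n\ge1$.*

*Proof.* Put $\sigma_i=u_{i+1}^n-u_i^n$ and $\bar\sigma_n=\max_i\sigma_i\in[0,2]$. Let $a^+=g_+'(u_i^n)$ and $a^-=g_-'(u_{i+1}^n)$. Expanding $g_+$ at $u_i^n$ and $g_-$ at $u_{i+1}^n$, and using (C), gives
$$u_{i+1}^{n+1}-u_i^{n+1}\le a^+\sigma_{i-1}+a^-\sigma_{i+1}+(1-a^+-a^-)\sigma_i-\tfrac\alpha4\sigma_i^2.$$
By (2), the right side is nondecreasing in each $\sigma_j\le2$. Thus $\bar\sigma_{n+1}\le\bar\sigma_n-\alpha\bar\sigma_n^2/4$. It follows that $1/\bar\sigma_n$ increases by at least $\alpha/4$ per step, as long as it is finite. ∎

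The next lemma controls the linearization error uniformly in the grid size and in time.

**Lemma 2 (Uniform linearization).** *There are $\delta_0,C_0>0$ with the following property. Suppose that $\|w^{n_0}\|\le\delta\le\delta_0$. Let $\hat w$ solve the tangent recurrence along $u$ with $\hat w^{n_0}=w^{n_0}$. Then*
$$\|w^n-\hat w^n\|\le C_0\delta^2\qquad\text{for all }n\ge n_0.$$
*In case (L), $w=\hat w$ without any restriction on $\delta$.*

*Proof.* The last statement is immediate. Let $\mathcal A$ be the tangent step at time $n$, with coefficients $a_i^\pm$, and write $w^{n+1}=\mathcal Aw^n+e$. Put $\Gamma_i=a_i^+z_i^2+a_i^-z_{i+1}^2$. Taylor's formula and (2) give $|e_i|\le C_1\Gamma_i$. By the Cauchy–Schwarz inequality,
$$\bigl(\mathcal A[(w^n)^2]\bigr)_i-(\mathcal Aw^n)_i^2=\Gamma_i-(a_i^+z_i-a_i^-z_{i+1})^2\ge\alpha\Gamma_i.$$
Both $w^{n+1}$ and $\mathcal Aw^n$ are bounded by $\delta$, so $(w^{n+1})^2-(\mathcal Aw^n)^2\le2\delta|e|$. With $\delta_0=\alpha/(4C_1)$ and $C_0=2C_1/\alpha$, we obtain
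$$(w^{n+1})^2\le\mathcal A[(w^n)^2]-|e|/C_0.$$
Therefore $y^n=|w^n-\hat w^n|+C_0(w^n)^2$ satisfies $y^{n+1}\le\mathcal Ay^n$ pointwise. Its supremum never exceeds the initial bound $C_0\delta^2$. ∎

**Theorem 1 (Diffusive smoothing through shocks).** *Let $u,\tilde u$ be $\ell$-periodic solutions, possibly equal, and let $1\le\tau\le n$. Let $Q$ be the propagator of (4) from time $n$ to time $n+\tau$. There are weights $\mu_i\ge0$, depending only on the coefficients of (4), such that for every bounded sequence $\phi$*
$$|(Q\phi)_i-(Q\phi)_{i-1}|\le\mu_i\|\phi\|,\qquad\sum_{i=1}^\ell\mu_i\le\frac{C\ell}{\sqrt\tau}.\tag{5}$$
*In particular, if the two solutions have the same mean, then*
$$\sum_{i=1}^\ell|\tilde u_i^{n+\tau}-u_i^{n+\tau}|\le\frac{C\ell}{\sqrt\tau}\,\|\tilde V^n-V^n\|.\tag{6}$$

*Proof.* Read backward in time, (4) defines a random walk on $\mathbb Z$. From site $i$ it moves left with probability $a_i^+$, moves right with probability $a_i^-$, and otherwise stays. Step $j=0,\dots,\tau-1$ uses the coefficients of time $n+\tau-1-j$. If $X^i$ is the walk started at $i$, then $(Q\phi)_i=\mathbb E\phi(X_\tau^i)$.

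Fix $i$, and couple $X=X^{i-1}$ and $Y=X^i$ as follows. After meeting, they move together. Before meeting, they use a common uniform number in $[0,1]$ at each step. For $Y$, the interval is divided in the order *left, stay, right*. For $X$, it is divided in the order *stay, left, right*.

By (2), $X$ cannot move right while $Y$ moves left. Thus the gap $\Delta_j^i=Y_j-X_j$ falls by at most one per step and stays nonnegative. A positive gap does fall whenever the uniform number is less than $\alpha$.

In case (C), Lemma 1 applies to $u$, to $\tilde u$, and hence to their convex combinations. The functions $g_+'$ and $-g_-'$ are nondecreasing and Lipschitz. Consequently
$$\mathbb E[\Delta^i_{j+1}-\Delta^i_j\mid\text{past}]\ge-\frac Cn\Delta^i_j.\tag{7}$$
In case (L) the left side is zero. Moreover, periodicity gives $\mathbb EX_j^\ell=\mathbb EX_j^0+\ell$, so
$$\sum_{i=1}^\ell\mathbb E\Delta_j^i=\ell\qquad\text{for every }j.\tag{8}$$
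This identity involves only the marginal laws, so the couplings for different $i$ need not be compatible.

Let $\Psi(y)=y-\sqrt\tau\,(1-e^{-y/\sqrt\tau})$ for $y\ge0$. Then $0\le\Psi(y)\le y$, $0\le\Psi'\le1$, and $\Psi''(y)=\tau^{-1/2}e^{-y/\sqrt\tau}$. Use convexity and (7), keeping the second-order term only when the gap falls. This gives
$$\mathbb E\Psi(\Delta^i_{j+1})-\mathbb E\Psi(\Delta^i_j)\ge-\frac Cn\mathbb E\Delta^i_j+\frac\alpha{2\sqrt\tau}\,\mathbb E\bigl[e^{-\Delta^i_j/\sqrt\tau};\Delta^i_j>0\bigr].$$
Summing over $j<\tau$ and over $i$, and using (8) and $\tau\le n$, we get
$$\sum_{i=1}^\ell\sum_{j<\tau}\mathbb E\bigl[e^{-\Delta^i_j/\sqrt\tau};\Delta^i_j>0\bigr]\le C\ell\sqrt\tau.$$
Now $1\le e^{-y/\sqrt\tau}+y/\sqrt\tau$, and $\mathbb P(\Delta_j^i>0)$ is nonincreasing in $j$. A second use of (8) yields
$$\tau\sum_{i=1}^\ell\mathbb P(\Delta_\tau^i>0)\le C\ell\sqrt\tau.$$
Take $\mu_i=2\,\mathbb P(\Delta^i_\tau>0)$. This proves (5), and the choice $\phi=w^n$ gives (6). ∎

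No individual weight is claimed to be small, and near a shock it need not be. Identity (8) limits how often large weights can occur.

## 4. Compression of an evolved state

Fix $\kappa\ge1$, and let $\ell\le\kappa T$. Let $\Omega_\ell$ be the set of $\ell$-periodic data with values in $[-1,1]$ and zero mean. For such data $V^n$ is periodic, and comparison with the zero solution gives $\|V^n\|\le\ell/2$.

**Lemma 3 (Nonexpansive sampling).** *Let $T/2\le n\le T$ and $\delta>0$. There are an integer $\nu\le C\bigl(1+\sqrt{T\Theta(T,\delta)}\bigr)$ and a map $J$ from $\{V^n:u^0\in\Omega_\ell\}$ to $\mathbb R^\nu$ such that*
$$\|JV-J\tilde V\|\le\|V-\tilde V\|\le\|JV-J\tilde V\|+\delta.$$
*This set of primitives can also be partitioned into at most $\exp\bigl(C(1+\sqrt{T\Theta(T,\delta)})\bigr)$ classes of diameter at most $2\delta$.*

*Proof.* In case (L), sample the piecewise linear interpolant of $V$ at equally spaced points, with spacing $h\le\delta$. The interpolant is 1-Lipschitz, which gives both inequalities.

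In case (C), put $\sigma=8/(\alpha T)$. By Lemma 1, the sequence $V_i-\sigma i^2/2$ is concave. Interpolate it linearly and add $\sigma y^2/2$. This gives a periodic function $v(y)$ for which $v-\sigma y^2/2$ is concave, and $\|v-\tilde v\|=\|V-\tilde V\|$. Set
$$v^\sharp(\zeta)=\max_y\{v(y)-\sigma(y-\zeta)^2\}.$$
We claim that
$$v(y)=\min_\zeta\{v^\sharp(\zeta)+\sigma(y-\zeta)^2\}.$$
The inequality $\le$ holds by definition. For the converse, choose $p$ with $v(y+t)\le v(y)+pt+\sigma t^2/2$ for all $t$. For $\zeta=y-p/(2\sigma)$, the maximum defining $v^\sharp(\zeta)$ is then attained at $y$. Both transforms are nonexpansive, so $v\mapsto v^\sharp$ is an isometry.

The function $v^\sharp+\sigma\zeta^2$ is a maximum of affine functions and is therefore convex. The function
$$v^\sharp(\zeta)-\sigma\zeta^2=\max_y\bigl\{v(y)-\tfrac\sigma2y^2-\tfrac\sigma2(y-2\zeta)^2\bigr\}$$
is concave, because the expression in braces is jointly concave. Hence $|(v^\sharp)''|\le2\sigma$. Let $J$ sample $v^\sharp$ at equally spaced points, with spacing $h\le\sqrt{2\delta/\sigma}$. Linear interpolation of the samples has error at most $\sigma h^2/4\le\delta/2$, which gives both inequalities.

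For the partition, round the samples down to multiples of $\delta$. First differences of the samples in case (L), and second differences in case (C), are at most $4\delta$ in modulus. So there are at most $C(1+T/\delta)^2$ choices for the first two rounded samples, and at most $C$ choices for each later one. ∎

**Lemma 4 (From coverings to coordinates).** *Let a bounded set $Y\subset\mathbb R^\nu$ be covered by $\mathcal N$ sets of diameter at most $\delta$. Suppose that $\rho>2\delta$ and that an integer $d\ge1$ satisfies*
$$\mathcal N\Bigl(\frac{4e\nu\delta}{d\rho}\Bigr)^d<1.$$
*Then there is a continuous map $Y\to\mathbb R^{2d}$ whose fibers have diameter at most $\rho$.*

*Proof.* Choose one point in each covering set, and translate $Y$ by a uniform random vector in $[0,\rho]^\nu$. The probability that a given chosen point has at least $d$ coordinates within $2\delta$ of $\rho\mathbb Z$ is at most $\binom\nu d(4\delta/\rho)^d$. By the hypothesis, there is a translation after which every point of $Y$ has fewer than $d$ coordinates within $\delta$ of $\rho\mathbb Z$.

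Let $\chi$ be the continuous function that equals $(j+\frac12)\rho$ on $[j\rho+\delta,(j+1)\rho-\delta]$ and is affine between these intervals. Then $|\chi(t)-t|\le\rho/2$. Applying $\chi$ to each coordinate gives a continuous map with fibers of diameter at most $\rho$.

The image lies in finitely many affine subspaces of dimension less than $d$. Differences of image points therefore lie in finitely many linear subspaces of dimension less than $2d$. A generic linear map to $\mathbb R^{2d}$ is injective on each of them, and hence on the image. ∎

**Proposition 1 (Encoding at time $T$).** *For every $\eta>0$, there are two encoders on $\Omega_\ell$: one with at most $\exp(C\mathcal E(T,\eta))$ values, and a continuous one with at most $CD(T,\eta)$ coordinates. For each, equal messages imply $\|\tilde V^n-V^n\|\le\eta$ for all $n\ge T$.*

*Proof.* By nonexpansiveness it suffices to treat $n=T$. If $\eta\ge\ell$, no message is needed, so assume $\eta<\ell$. Let $x_0$ be a small constant, chosen at the end. If $x\ge x_0$, then
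$$D\asymp\mathcal E\asymp\sqrt{T\Theta}\ge c,$$
and Lemma 3 supplies both encoders. We may therefore assume $x<x_0$. In this range $D\asymp\min\{T,\sqrt{T\log(1/x)}\}$ and $\mathcal E\asymp D\log(1/x)$.

*Finite messages.* Put $\delta_1=\min\{1,\delta_0,1/(8C_0)\}$. We claim that, for every integer $m\ge1$, the set $\Omega_\ell$ can be partitioned into $\mathcal N_m$ classes on which $V^T$ has diameter at most $\delta_1s2^{-m}$, where
$$\log\mathcal N_m\le C\min\{Tm,\sqrt T\,m^{3/2}\}.\tag{9}$$
If $m>T/2$, it is enough to round the $\ell$ values of $V^T$. Otherwise let $\tau=\lfloor T/(2m)\rfloor\ge1$. Lemma 3 gives $\exp(C\sqrt T)$ classes of diameter at most $\delta_1s$ at time $\lceil T/2\rceil$. We refine them $m$ times.

Suppose that a class has diameter at most $\delta\le\delta_1s$ at a time $n\ge T/2$. Choose one member $u$, and let $Q$ be the tangent propagator along $u$ for the next $\tau$ steps. By Lemma 2, every member of the class satisfies
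$$\|w^{n+\tau}-Qw^n\|\le\delta/8.$$
By Theorem 1, $Qw^n$ has increments at most $\mu_i\delta$, with weights that are common to the whole class. Also $\|Qw^n\|\le\delta$.

Divide $\{1,\dots,\ell\}$ into intervals according to the integer part of $16(\mu_1+\dots+\mu_i)$. There are at most $CT/\sqrt\tau$ intervals, and $Qw^n$ varies by at most $\delta/16$ on each. Round its value at the first point of each interval down to a multiple of $\delta/8$. If two members have the same rounded values, their distance at time $n+\tau$ is at most
$$\frac\delta8+2\cdot\frac\delta{16}+2\cdot\frac\delta8=\frac\delta2.$$
Thus halving the diameter multiplies the number of classes by at most $\exp(CT/\sqrt\tau)\le\exp(C\sqrt{Tm})$. Since $\lceil T/2\rceil+m\tau\le T$, the claim follows. Taking $m\asymp\log(1/x)$ gives the finite-valued encoder.

*Continuous messages.* If $\log(1/x)\ge T$, send all $\ell$ initial values. Otherwise take $J$ from Lemma 3 at time $T$ with error $\eta/2$. It has $\nu\le C\sqrt T/x$ components. Since $J$ is nonexpansive, (9) covers its image by $\mathcal N$ sets of diameter at most $\delta=sx^3$, where
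$$\log\mathcal N\le C_2\sqrt T\log^{3/2}(1/x),\qquad C_2\ge1.$$
Let $\rho=\eta/2$ and $d=\lceil3C_2\sqrt{T\log(1/x)}\rceil$. If $x_0$ is small enough, then $\rho>2\delta$ and
$$\frac{4e\nu\delta}{d\rho}\le Cx\le x^{1/2}.$$
Since $\mathcal Nx^{d/2}<1$, Lemma 4 applies. Composing its map with $u^0\mapsto JV^T$ gives the continuous encoder. ∎

## 5. Stably observable perturbations

The lower bounds come from perturbations of a fixed constant state $\bar u\in(-1,1)$. Put $a^\pm=g_\pm'(\bar u)$ and $b=a^+-a^-$. Let $S_n$ be the random walk from zero whose steps are $1$, $-1$ and $0$ with probabilities $a^+$, $a^-$ and $1-a^+-a^-$. Hoeffding's inequality states that
$$\mathbb P(|S_n-bn|\ge y)\le2e^{-y^2/(2n)}.\tag{10}$$

Fix $c_0\in(0,1]$. Perturb the primitive of the constant state by $w_i^0=\psi(-i)$, where $\psi$ is supported in $(0,c_0T)$. We call $\psi$ admissible if the perturbed data lie in $[-1,1]$. We treat two observations together.

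- **Temporal observation.** Here $b>0$ and $c_0=b$. For $t\ge0$, put $y_t=w_0^t$ and $Z_t=S_t$.
- **Spatial observation.** Here $\psi$ is extended with a period $N\ge c_0T$. For $t\in\mathbb Z$, put $y_t=w_{-t}^T$ and $Z_t=t+S_T$.

In both cases the tangent recurrence produces the output $\hat y_t=\mathbb E\psi(Z_t)$. Write $\bar Z_t=\mathbb EZ_t$. A *window* is an interval of indices $t$ on which $0<\bar Z_t\le c_0T$. Temporal windows lie in $[0,T]$, and spatial windows lie in a single period. The oscillation $\operatorname{osc}_W$ is the maximum minus the minimum over $W$.

**Lemma 5 (A well-conditioned subspace).** *There are $c_1,C_3>0$ such that the following holds for either observation and every integer $1\le m\le c_1T$. There are disjoint windows $W_1,\dots,W_B$, with $B\ge c\sqrt{T/m}$, and a linear map*
$$\xi=(\xi^1,\dots,\xi^B)\in(\mathbb R^m)^B\longmapsto\psi$$
*into sequences supported in $(0,c_0T)$. They satisfy $\|\psi\|=\|\xi\|$, $|\psi(j)-\psi(j-1)|\le2\sqrt{m/T}\,\|\xi\|$, and*
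$$\operatorname{osc}_{W_\beta}\hat y\ge e^{-C_3m}\|\xi^\beta\|\qquad\text{whenever }\|\xi^\beta\|\ge2^{-m}\|\xi\|.$$

*Proof.* Let $A\ge16$ be a constant chosen below, and put
$$h=\lceil\sqrt{T/m}\rceil,\qquad\Lambda=\lceil A\sqrt{Tm}\rceil,\qquad B=\lfloor c_0T/(5\Lambda)\rfloor,\qquad j_\beta=4\beta\Lambda.$$
For small $c_1$, the integer $h$ is large and $B\ge1$. Define $W_\beta=\{t:|\bar Z_t-j_\beta|\le\Lambda\}$ and $\psi=\sum_\beta\psi^\beta$, where
$$\psi^\beta(j)=\sum_{k=1}^m\xi_k^\beta\Bigl(1-\frac{|j-j_\beta-kh|}h\Bigr)_+.$$
Block $\beta$ is supported in $(j_\beta,j_\beta+\Lambda/4)$, and the two bounds on $\psi$ are immediate. Normalize $\|\xi^\beta\|=1$. Let $y_t^\beta=\mathbb E\psi^\beta(Z_t)$ be the output of this block alone, without periodic copies.

*The total response of one block.* We have
$$\sum_ty_t^\beta e^{\mathrm it\theta}=\mathcal G(\theta)\sum_j\psi^\beta(j)\,\omega(\theta)^j.\tag{11}$$
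For the spatial observation, $\omega=e^{\mathrm i\theta}$ and $\mathcal G=\mathbb Ee^{-\mathrm i\theta S_T}$. For the temporal observation, let $\tau_1$ be the first time at which the walk reaches $1$. The walk cannot skip a site, so the strong Markov property gives (11) with
$$\omega=\mathbb Ee^{\mathrm i\theta\tau_1},\qquad\mathcal G=\sum_{t\ge0}\mathbb P(S_t=0)e^{\mathrm it\theta}.$$
By (10), both series have exponentially decaying coefficients. Also $\mathbb E\tau_1=1/b$ and $\mathcal G(0)\ge1$.

Put $b_*=1$ in the spatial case and $b_*=b$ in the temporal case. In both cases, for small $\theta$,
$$|\omega|\le1,\qquad(\log\omega)'(\theta)=\mathrm i/b_*+O(\theta),\qquad|\mathcal G(\theta)|\ge ce^{-CT\theta^2}.$$
With $\pi(\zeta)=\sum_{k=1}^m\xi_k^\beta\zeta^{k-1}$, the right side of (11) equals
$$\mathcal G\,\omega^{j_\beta+1}\,h^{-1}(1+\omega+\dots+\omega^{h-1})^2\,\pi(\omega^h).$$
Let $0\le\theta\le b_*/h$. The powers $1,\omega,\dots,\omega^{h}$ have modulus $1-O(1/h)$, and their arguments lie within $O(1/h)$ of $[0,1]$. Also $T\theta^2\le m$. Therefore the factor multiplying $\pi(\omega^h)$ has modulus at least $he^{-Cm}$.

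Take $\theta_k=b_*k/(hm)$ and $\zeta_k=\omega(\theta_k)^h$ for $0\le k<m$. Then
$$\log\zeta_k-\log\zeta_l=(\mathrm i+O(1/h))\,\frac{k-l}m,$$
so $|\zeta_k-\zeta_l|\ge|k-l|/(2m)$. Lagrange interpolation bounds every coefficient of $\pi$ by
$$\max_k|\pi(\zeta_k)|\sum_{k=0}^{m-1}\frac{(4m)^{m-1}}{k!\,(m-1-k)!}\le(8e)^m\max_k|\pi(\zeta_k)|.$$
One coefficient has modulus one. Hence
$$\sum_t|y_t^\beta|\ge he^{-C_4m},\tag{12}$$
with $C_4$ independent of $A$.

*Localization.* In this step the constants are also independent of $A$. Suppose that $\Delta=|\bar Z_t-j_\beta|\ge\Lambda/2$. Then $\psi^\beta(Z_t)\ne0$ requires $|Z_t-\bar Z_t|\ge\Delta/2$, and $Z_t$ involves at most $C(T+\Delta)$ steps. By (10),
$$|y_t^\beta|\le2e^{-c\Delta^2/(T+\Delta)}\le2e^{-c\Delta/h}.$$
Since $\Lambda/h\ge Am/2$, the indices outside $W_\beta$ contribute at most $Che^{-cAm}$ to (12). For the same reason, $|y_t^\beta|\le2e^{-cAm}$ at the last index of $W_\beta$. The window has at most $CAmh$ elements.

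For $t\in W_\beta$, all other blocks and all periodic copies are at distance at least $2\Lambda$ from $\bar Z_t$. Their heights are at most $2^m$, and $Z_t$ involves at most $T$ steps. By (10), together they contribute at most $2^{m+1}e^{-2A^2m}$ to $\hat y_t$. Combining these estimates,
$$\operatorname{osc}_{W_\beta}\hat y\ge\frac{e^{-C_4m}-Ce^{-cAm}}{CAm}-2e^{-cAm}-2^{m+2}e^{-2A^2m}.$$
For a sufficiently large fixed $A$, the right side is at least $e^{-C_3m}$ for all $m\ge1$. ∎

We now transfer this to the nonlinear scheme and include large tolerances.

**Proposition 2 (Distinguishable families).** *Let $T$ be sufficiently large and let $0<\eta\le cT$. For either observation there are integers $B,m\ge1$, a number $\rho\in(0,2]$, disjoint windows $W_1,\dots,W_B$, and a continuous family of admissible perturbations indexed by $\xi\in([-1,1]^m)^B$, with the following properties.*

*(a) $Bm\ge cD(T,\eta)$ and $\log(1+2/\rho)\ge c\log(2+\Theta(T,\eta))$. In case (C), also $B\eta\ge c\sqrt T\min\{\eta^{1/2},\eta^2\}$.*

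*(b) If $\|\xi^\beta-\tilde\xi^\beta\|\ge\rho$, then the corresponding outputs of (1) satisfy $\operatorname{osc}_{W_\beta}(y-\tilde y)\ge5\eta$.*

*Proof.* Suppose first that $x<x_1$, where $x_1$ is a sufficiently small constant. Put
$$m_0=\Bigl\lfloor\frac{\log(1/x)}{4(C_3+1)}\Bigr\rfloor\ge1,\qquad\rho=2^{1-m_0},\qquad m=\min\{m_0,\lfloor c_1T\rfloor\}.$$
Use the family of Lemma 5, multiplied by $\delta=s\sqrt x$. If $m<m_0$, keep only its first block. In that case $m\asymp T$, so $B\ge c\sqrt{T/m}$ remains true. The increments of the perturbations are at most $2\sqrt{x\log(1/x)}$, so they are admissible. Property (a) follows from the definitions.

In (b), the vector $\xi-\tilde\xi$ has norm at most $2$. It satisfies the hypothesis of Lemma 5, either because $m=m_0$ or because there is only one block. The tangent outputs therefore differ by a sequence whose oscillation on $W_\beta$ is at least
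$$\delta e^{-C_3m}\rho\ge sx^{3/4}=x^{-1/4}\eta.$$
By Lemma 2, passing to the true outputs loses at most $4C_0\delta^2=4C_0\eta$ in case (C), and nothing in case (L). This proves (b) for small $x_1$.

Now suppose that $x\ge x_1$. Take $m=1$, $\rho=2$ and $h=A\sqrt{T/\Theta}$, with a new large constant $A$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put
$$B=\Bigl\lfloor\frac{c_0T}{7h}\Bigr\rfloor,\qquad\psi(\zeta)=3\eta\sum_{\beta=1}^B\xi^\beta\chi\Bigl(\frac{\zeta-5\beta h}h\Bigr),\qquad W_\beta=\{t:|\bar Z_t-5\beta h|\le2h\}.$$
Since $\|\psi'\|\le C\eta/h\le C/A$, this perturbation and its translates keep the state in $[-1,1]$.

Insert $w_i^n=\psi(bn-i)$ into the update of the primitive. By Taylor's formula, the residual per step is at most $C(\|\psi''\|+\|\psi'\|^2)$ in case (C), and at most $C\|\psi''\|$ in case (L). By nonexpansiveness the residuals add. In both cases the error through time $T$ is at most
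$$C\eta(1+\Theta)/A^2.$$
As $\Theta$ is bounded in this range, we can fix $A$ so that this error is at most $\eta/4$ and $h\ge1$. Thus $|y_t-\psi(\bar Z_t)|\le\eta/4$ on every window.

The window $W_\beta$ contains an index at which $\psi(\bar Z_t)=3\eta\xi^\beta$ for every $\xi$, and one at which $\psi(\bar Z_t)=0$ for every $\xi$. This gives (b), with oscillation at least $6\eta-\eta$. Finally, if $\eta/T$ is small enough, then $B\ge1$ and $B\ge c\sqrt{T\Theta}$. This gives (a). ∎

**Lemma 6 (Encoder lower bound).** *Let $\rho\in(0,2]$. Consider a continuous family of initial states indexed by $\xi\in[-1,1]^n$, on which any side information given to the decoder is constant. Suppose that two targets are more than $2\varepsilon$ apart whenever their parameters differ by at least $\rho$ in at least $n/4$ coordinates. Then accuracy $\varepsilon$ requires at least $n/2$ continuous coordinates, and at least $cn\log(1+2/\rho)$ bits.*

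*Proof.* Two such states must receive different messages. Suppose that a continuous encoder has $d<n/2$ coordinates. The values of polynomials of degree at most $d$ at $n$ distinct points form a $(d+1)$-dimensional subspace of $\mathbb R^n$. Each nonzero vector in it has at most $d$ zero coordinates. By compactness, there is $\gamma>0$ such that every unit vector $v$ in this subspace has at least $n-d$ coordinates of modulus at least $\gamma$.

Let $\xi(v)$ be $v/\gamma$ with each coordinate truncated to $[-1,1]$. This map is odd and continuous. By the Borsuk–Ulam theorem, a continuous map from a $d$-sphere to $\mathbb R^d$ takes equal values at some antipodal pair. Thus $\xi(v)$ and $-\xi(v)$ receive the same message for some $v$. They differ by $2$ in more than $n/2$ coordinates, which is a contradiction.

For bits, choose $k=\lfloor2/\rho\rfloor+1\ge2$ points of $[-1,1]$ at mutual distance at least $\rho$. The Gilbert–Varshamov bound gives at least $k^{cn}$ words of length $n$ over this alphabet, any two of which differ in at least $n/4$ places, with an absolute constant $c>0$. All these words need different messages. ∎

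## 6. Finite-tolerance memory

**Theorem 2 (Sharp memory law).** *Assume (2) and either (C) or (L). Assume also that $f'(\bar u)>0$ for some $\bar u\in(-1,1)$. There are $q_0$ and $c>0$ such that, whenever*
$$P\ge2,\qquad q=\min\{L,r-1\}\ge q_0,\qquad0<r\varepsilon\le cq,$$
*we have*
$$d^{\rm cen}\asymp d^{\rm loc}\asymp P\,D(q,r\varepsilon),\qquad H^{\rm cen}\asymp H^{\rm loc}\asymp P\,\mathcal E(q,r\varepsilon).$$
*The constants depend only on the scheme. In particular, in case (C),*
$$d^{\rm cen}\asymp P\min\Bigl\{q,\sqrt{q\log\bigl(1+\tfrac1{r\varepsilon}\bigr)}\Bigr\}.$$

*Proof.* Put $\eta=r\varepsilon$. A local encoder is also a centralized one, so it suffices to prove local upper bounds and centralized lower bounds.

*Construction of the local messages.* Fix a parent and a power of two $T\le q$. Take the first $\min\{4T,r\}$ children, pad them on the right with zeros to length $4T$, and append the negatives of these $4T$ numbers. This is an element of $\Omega_{8T}$, with the left interface of the parent at index zero. Encode it by Proposition 1 with tolerance $\eta/2$.

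Do the same with the last $\min\{4T,r\}$ children. Keep their order, pad on the left, and place the right interface at index zero. Finally, send the first and last child values, either exactly or rounded to accuracy $\eta/2$.

The function $\Theta(T,\eta)$ is nondecreasing in $T$. Summing each branch of the minimum in $D$ over powers of two gives
$$\sum_TD(T,\eta/2)\le CD(q,\eta),\qquad\sum_T\mathcal E(T,\eta/2)\le C\mathcal E(q,\eta).$$
Since $D(q,\eta)\ge c$, the two child values fit within the same bounds.

*Sufficiency.* Consider two initial states with the same parent averages and the same messages. Their difference $w^0$ vanishes at all parent interfaces. Let $\operatorname{dist}(i)$ be the distance from $i$ to $r\mathbb Z$. We claim that
$$|w_i^n|\le\eta/2\qquad\text{whenever }0\le n\le L\text{ and }\operatorname{dist}(i)\le n+1.\tag{13}$$
For $n=0$, this follows from the stored child values. Let $n\ge1$. If $\operatorname{dist}(i)\le n-1$, it follows from (4) and the claim at time $n-1$.

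It remains to treat $\operatorname{dist}(i)\in\{n,n+1\}$. Then $n\le r/2$, so $n\le q$. Choose the power of two with $T\le n<2T$. Suppose that a nearest interface is on the left, and take it as the origin; the other side is identical. The value $V_i^n$ depends only on the values $V_j^0$ with
$$0\le i-n\le j\le i+n\le\min\{r,4T\}.$$
It therefore equals the corresponding value in the auxiliary periodic problem, up to an additive constant that is the same for both states. Proposition 1 gives (13).

By (3) and (13), the two coarse histories differ by at most $\eta/r=\varepsilon$. The decoder may thus return the history of any state that is compatible with its input.

*Lower bounds.* Let $T=\lfloor q/2\rfloor$, so that $T\le L$ and $2T<r$. Take the family of Proposition 2 for the temporal observation. For $K=1,3,\dots,2\lfloor P/2\rfloor-1$, perturb the constant state $\bar u$ by
$$w^0_{Kr-j}=\psi_K(j),\qquad0<j<T,$$
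using independent parameters for different $K$. All these states have the same parent averages.

Information travels at most one cell per step. Hence, through time $T$, the value $w_{Kr}^t$ is the output $y_t$ generated by $\psi_K$, while $w^t_{(K-1)r}=0$. By (3), parent $K-1$ has average $\bar u+y_t/r$.

If two parameters differ by at least $\rho$ in any coordinate, Proposition 2(b) shows that some parent average differs at some time by at least $5\eta/(2r)>2\varepsilon$. Lemma 6 with $n=\lfloor P/2\rfloor Bm$, together with Proposition 2(a), gives both lower bounds. ∎

**Corollary 1 (All-time memory per parent).** *Under the assumptions of Theorem 2, let $r-1\le L\le\infty$. The optimal number of coordinates per parent has the following order.*

| Flux | Tolerance | Coordinates per parent |
|---|---|---|
| convex | $r^{-1}\le\varepsilon\le c$ | $\varepsilon^{-1/2}$ |
| convex | $e^{-r}\le\varepsilon\le r^{-1}$ | $\sqrt{r\log(2/(r\varepsilon))}$ |
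| linear | $r^{-1/2}\le\varepsilon\le c$ | $\varepsilon^{-1}$ |
| linear | $e^{-r}\le\varepsilon\le r^{-1/2}$ | $\sqrt{r\log(2/(r\varepsilon^2))}$ |
| either | $0<\varepsilon\le e^{-r}$ | $r$ |

*Proof.* Set $q=r-1$ in Theorem 2. Use $\log(1+\Theta)\asymp\Theta$ for bounded $\Theta$, and $\log(1+\Theta)\asymp\log(2\Theta)$ for $\Theta\ge1$. ∎

## 7. Degrees of freedom of the fine-grid solution

For a convex flux, the same compression recovers the fine solution itself, including its shocks. Use the norm
$$\|u\|_{L^1}=\frac1N\sum_{i=1}^N|u_i|.$$
Let $d^{\rm fine}$ and $H^{\rm fine}$ be the least numbers of continuous coordinates and of bits from which $u^T$ can be recovered to $L^1$ error $\varepsilon$, for every $u^0\in\Omega_N$ and without side information. Thus $H^{\rm fine}$ is the $\varepsilon$-entropy of the numerical solution set.

**Theorem 3 (Entropy of the numerical solution set).** *Assume (2) and (C). Fix $t_*>0$ and put $T=\lfloor t_*N\rfloor$. There are $N_0$ and $c>0$ such that, for $N\ge N_0$ and $0<\varepsilon\le c$,*
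$$d^{\rm fine}\asymp\min\Bigl\{N,\sqrt{N\log\bigl(1+\tfrac1{N\varepsilon^2}\bigr)}\Bigr\},\qquad H^{\rm fine}\asymp d^{\rm fine}\,\log\bigl(2+\tfrac1{N\varepsilon^2}\bigr).$$
*The constants depend only on the scheme and on $t_*$.*

*Proof.* Put $\gamma=N\varepsilon^2$. The claimed orders are $D(N,\gamma)$ and $\mathcal E(N,\gamma)$. They do not change if $\gamma$ is replaced by a constant multiple of $\max\{\gamma,\gamma^{1/2}\}$ or of $\max\{\gamma,\gamma^{1/4}\}$.

For the upper bounds, let $\eta=c_2\max\{\gamma,\gamma^{1/2}\}\le N$, with $c_2$ a small constant. Apply Proposition 1 at time $\lceil T/2\rceil$. For two states with equal messages, (6) with $\tau=\lfloor T/2\rfloor$ gives
$$\sum_i|z_i^T|\le C\sqrt N\,\eta.$$

If $\eta\ge1$, a second estimate is better. By Lemma 1 and periodicity, $z^T$ has total variation at most $C$. Divide the period into at most $2N/h$ intervals of length at most $h=\lceil\sqrt{N\eta}\rceil$. On each interval $|\sum z_i^T|\le2\eta$, because $\|w^T\|\le\eta$. Comparing $z^T$ with its mean on each interval gives
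$$\sum_i|z_i^T|\le4N\eta/h+Ch\le C\sqrt{N\eta}.$$
Together, the two estimates yield
$$\sum_i|z_i^T|\le C\sqrt N\min\{\eta,\eta^{1/2}\}\le C\sqrt{c_2}\,N\varepsilon.$$
This is at most $N\varepsilon$ for small $c_2$.

For the lower bounds, let $\eta=A\max\{\gamma,\gamma^{1/4}\}$, with $A\ge1$ a large constant. Use Proposition 2 for the spatial observation, with $\bar u=0$ and $c_0=\min\{1,1/t_*\}$. The resulting data lie in $\Omega_N$.

Suppose that two parameters differ by at least $\rho$ in at least $Bm/4$ coordinates. Then they do so in at least $B/4$ blocks. The sum $\sum_i|\tilde u_i^T-u_i^T|$ is the total variation of $\tilde y-y$ over one period. Since the windows are disjoint, it is at least
$$\tfrac54B\eta\ge c\sqrt N\min\{\eta^{1/2},\eta^2\}\ge c\sqrt A\,N\varepsilon.$$
Fix $A$ so that this exceeds $2N\varepsilon$. The requirement $\eta\le cT$ then holds for small $\varepsilon$ and large $N$. Lemma 6 completes the proof. ∎

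In particular, $H^{\rm fine}\asymp1/\varepsilon$ for $N^{-1/2}\le\varepsilon\le c$, while $\varepsilon H^{\rm fine}\to0$ as $\varepsilon\sqrt N\to0$. These schemes therefore retain the $1/\varepsilon$ entropy scaling down to the square root of the mesh width and no further.

**Remark (Nondegenerate viscosity is needed).** Theorem 3 fails for Godunov's scheme for $f(u)=u^2/2$ on $[-1,1]$, with $\lambda\le1$. Take data bounded by $a=1/(2T)$. All numerical fluxes then lie in $[0,a^2/2]$, so each cell changes by at most $a/4$ in $T$ steps. Assign $(a,-a)$ or $(-a,a)$ to each of $\lfloor N/2\rfloor$ pairs of cells, and zero to any remaining cell. The Gilbert–Varshamov bound gives $H^{\rm fine}\ge cN$ at $\varepsilon=c/N$. At that tolerance, the formula of Theorem 3 is of order $\sqrt N\log^{3/2}N$.

## 8. Discussion

Theorem 2 joins the three notions that [1] distinguishes. The term $q$ in $D$ is the order of the exact rank per parent found there. The factor $\sqrt q$ is what remains after numerical diffusion has acted during the trip to an interface. The logarithms express conditioning: allowing an amplification of $e^{Cm}$ makes about $\sqrt{qm}$ directions usable, and each then costs about $m$ bits. For long horizons, the full order $r$ is reached only at tolerances that are exponentially small in $r$.

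This saving does not wait for the whole solution to flatten. It holds uniformly over the coarse history from the first step, and each parent can compute its message without communication. Centralizing the encoder gains at most a constant factor.

Convexity reduces the worst-case memory, even though it creates shocks. At coarse tolerances the reason is the one-sided estimate, which gives the primitive a second derivative after a nonlinear change of coordinates. At fine tolerances the reason is Theorem 1. Shocks can concentrate the difference between two solutions, but its total variation is still controlled at the diffusive rate.

### 8.1 Limitations and future work

The theorems count information in the worst case over bounded data. They do not bound computing time. The encoders run the fine scheme on auxiliary local problems, and the decoders select a compatible state. We do not claim that the decoders are efficient or Lipschitz. The lower bounds apply to every model that stores a continuous or finite-valued function of the initial state, however it is trained.

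The constants are not tracked as the Courant number approaches its endpoints, or as the convexity tends to zero. Nonconvex fluxes, higher-order schemes, systems and several space dimensions are not covered. The coarse memory of Godunov's scheme at sonic points also remains open, since the remark in Section 7 concerns only the fine solution. An extension by the present method would first need substitutes for (4) and (7).

## 9. Conclusions

For the monotone schemes and parameter ranges of Theorem 2, predicting parent averages to tolerance $\varepsilon$ takes on the order of
$$P\min\bigl\{q,\sqrt{q\log(1+\Theta)}\bigr\}$$
additional continuous coordinates, or about $\log(2+\Theta)$ times as many bits. Here $\Theta=1/(r\varepsilon)$ for convex flux and $\Theta=q/(r\varepsilon)^2$ for linear flux. The same smoothing estimate determines the $L^1$ entropy of the numerical solution set for convex flux, both above and below the scale of numerical diffusion.
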